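\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Convex Hulls Govern the Global Behavior of Algorithms Based on Unions of Nonexpansive Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A.~J.~Zaslavski (2023) proved that the iterates of a finite union of paracontractions converge from every starting point if all the branches share a fixed point. In the model application, the Douglas--Rachford algorithm for finite unions $A$ and $B$ of convex sets, many branches may have no fixed point at all. We develop a global theory which covers this situation. Suppose that $A$ and $B$ have no common asymptotic direction, as is the case when one of them is bounded. We prove that every Douglas--Rachford orbit satisfies $x_t/t\to v$, where $v$ is the gap vector between the convex hulls of $A$ and $B$. For unions of polyhedra, $x_t-tv$ is bounded if and only if the gap is attained. In particular, an orbit is bounded if and only if the convex hulls intersect, and then the averaged shadows solve the convexified problem at the rate $O(1/t)$. The same criterion holds for ADMM with minima of convex piecewise linear-quadratic functions. These results follow from general theorems on Krasnosel'ski--Mann iterations of unions of nonexpansive maps. Examples show that neither polyhedrality nor the assumption on asymptotic directions can be dropped.
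\end{abstract}

\section{Introduction}

The large-scale behavior of the iterates of a single nonexpansive map of a Euclidean space is well understood, whether or not the map has a fixed point. By Pazy's theorem \cite{pazy} (see also \cite{bbr}), $x_t/t$ converges to the minimal displacement vector $v$. If the map is piecewise affine, then Kohlberg's theorem \cite{kohl} shows that $x_t-tv$ is bounded. For the Douglas--Rachford operator of two convex sets, $v$ is the gap vector between the sets \cite{bcl}.

Many algorithms for nonconvex problems iterate a discontinuous operator which selects, according to the current point, one of finitely many nonexpansive maps. The model example is the Douglas--Rachford algorithm for finite unions of convex sets, a successful heuristic for combinatorial problems \cite{ert}. Bauschke and Noll \cite{bn} proved its local convergence. Tam \cite{tam} and Dao and Tam \cite{dt} extended their theorem to general unions of paracontracting and averaged maps. Zaslavski \cite{zas} proved boundedness, a bound on the number of large steps, and convergence for an arbitrary starting point, assuming that all the branches have a common fixed point; see also \cite{ekn} and \cite[Corollary 2.6]{tam}. For the Douglas--Rachford algorithm this assumption forces every piece of the first set to meet every piece of the second.

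Other global results rely on a descent function \cite{al}, on the smoothness of one of the two terms \cite{lp,tp}, or on special geometry, such as a sphere and a line \cite{ben} or a half-space \cite{abt}. Two of them are close to our subject. Borwein et al.\ \cite[Theorem 2]{blsss} showed that Douglas--Rachford orbits tend to infinity if one set is compact and the closed convex hulls are disjoint. Bauschke, Dao and Lindstrom \cite[Proposition 3.1]{bdl} determined when the orbits are bounded for a hyperplane and a finite set. We know of no earlier result which gives the asymptotic velocity, or a criterion for boundedness, for general finite unions of convex sets or of polyhedra.

In this paper we prove counterparts of the theorems of Pazy and Kohlberg for unions of nonexpansive maps. The common fixed point is replaced by an inequality on the selection rule, which the Douglas--Rachford rule satisfies when the two sets have no common asymptotic direction. It follows that the nonconvex algorithm solves the convexified problem on average, although it never computes a convex hull. The velocity of every orbit is the gap vector between the hulls (Theorem \ref{t:dr1}). For unions of polyhedra, an orbit is bounded exactly when the hulls meet, with no constraint qualification (Theorem \ref{t:dr2}). Theorem \ref{t:dr3} gives the same criterion for nonconvex ADMM, with any penalty parameter.

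The main tool is a boundedness theorem (Theorem \ref{t:bdd}) which joins two classical phenomena. One is the boundedness of arbitrary products of projections onto finitely many affine subspaces \cite{adw,mesh} or polyhedra \cite{bt}; see \cite{rc} for recent developments. The other is the perceptron cycling theorem of Block and Levin \cite{bl}, which concerns finitely many translations and is related to error diffusion \cite{adler}. That theorem alone would give boundedness for two finite sets, or for a finite set and an affine subspace. The induction on the dimension by directions at infinity comes from the perceptron literature, and the passage from boundedness to an $O(1/t)$ rate for averages is familiar from herding \cite{herd}. The new difficulty is that unbounded pieces produce steps which carry the orbit outward. We control their number by including in the induction a bound on the total length of the large steps. A finite length theorem for relaxed projections onto linear subspaces was proved in \cite{gt}.

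\section{Global behavior of iterates}

Let $X$ be a finite-dimensional Euclidean space. We write $\conv$ for the convex hull (without closure), $\ri$ for the relative interior, and $P_U$ for the orthogonal projection onto a subspace $U$. A polyhedron is a finite intersection of closed half-spaces; it may be unbounded. A map is \emph{piecewise affine} if $X$ is a finite union of polyhedra on each of which the map is affine.

Let $T_1,\dots,T_m:X\to X$ and put $\Delta_i(x)=T_i(x)-x$. Throughout this section we assume:

\medskip
(A1) Each $T_i$ is firmly nonexpansive, that is, for all $x,z\in X$,
\[
\ip{x-z}{\Delta_i(x)-\Delta_i(z)}\le-\|\Delta_i(x)-\Delta_i(z)\|^2 .
\]

For each $x\in X$ let a set $\phi(x)\subset\{1,\dots,m\}$ be given, and put
\[
T(x)=\{T_i(x):\ i\in\phi(x)\}.
\]
We require no continuity of $\phi$, and we allow empty values. Fix $\kappa\in(0,1)$. An \emph{orbit} of $T$ is a sequence $\{x_t\}_{t=0}^\infty$ such that
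\begin{equation}\label{e:orbit}
x_{t+1}=x_t+\lambda_td_t,\qquad d_t\in T(x_t)-x_t,\qquad \lambda_t\in[\kappa,2-\kappa].
\end{equation}
We put $\Lambda_t=\sum_{s<t}\lambda_s$. The choice $\lambda_t=1$ gives $x_{t+1}\in T(x_t)$ and $\Lambda_t=t$. Krasnosel'ski--Mann iterations of a union of arbitrary nonexpansive maps $S_i$, with parameters bounded away from $0$ and $1$, are orbits for $T_i=(Id+S_i)/2$.

Our first substitute for a common fixed point says that short steps cannot point far outward.

\medskip
(A2) For each $L\ge0$ the set $\{\ip{x}{d}:\ x\in X,\ d\in T(x)-x,\ \|d\|\le L\}$ is bounded from above.
\medskip

Our first theorem, which also allows computational errors, is established in Section 4.

\begin{theorem}\label{t:bdd}
Let the maps $T_i$ be piecewise affine and let (A2) hold. Then there are $K,L>0$ such that every sequence satisfying
\[
x_{t+1}=x_t+\lambda_td_t+e_t,\qquad d_t\in T(x_t)-x_t,\qquad \lambda_t\in[\kappa,2-\kappa],\qquad e_t\in X,
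\]
also satisfies
\[
\sup_{t}\|x_t\|+\sum_{t:\ \|d_t\|\ge L}\|d_t\|\le K\Big(1+\|x_0\|+\sum_{t}\|e_t\|\Big).
\]
\end{theorem}

If each $T_i$ has a fixed point $z_i$ of its own, then $\ip{x}{\Delta_i(x)}\le\|z_i\|\|\Delta_i(x)\|$, so (A2) holds for every $\phi$. Hence finitely many piecewise affine firmly nonexpansive maps, each with a fixed point, have bounded orbits in whatever order they are applied.

The second assumption says that, far from the origin, a short selected step points inward almost as well as any step of any branch.

\medskip
(A3) There are a convex set $D$ containing $\Delta_1(X),\dots,\Delta_m(X)$, a number $\beta\ge0$, and for each $k\in D$ a number $c_k\ge0$, such that
\begin{equation}\label{e:greedy}
\ip{x}{d-k}\le\beta\|d\|^2+c_k\qquad\text{for all }x\in X,\ d\in T(x)-x,\ k\in D.
\end{equation}

For $m=1$ this follows from (A1), with $D=\conv\Delta_1(X)$. Under (A3) we denote by $v$ the element of least norm in the closure of $D$. Thus
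\begin{equation}\label{e:v}
\ip{v}{k-v}\ge0\quad\text{and}\quad\|k-v\|^2\le\|k\|^2-\|v\|^2\qquad\text{for all }k\in D.
\end{equation}
The next theorem needs no polyhedral structure. Its proof occupies Section 5.

\begin{theorem}\label{t:drift}
Let (A3) hold. Then every orbit satisfies $\lim_{t\to\infty}x_t/\Lambda_t=v$. If $0\in\ri D$, then every orbit is bounded.
\end{theorem}

The proofs of the last two theorems of this section are given in Section 6.

\begin{theorem}\label{t:ray}
Let the maps $T_i$ be piecewise affine, let (A3) hold, and let $\{x_t\}$ be an orbit. Then $\{x_t-\Lambda_tv\}$ is bounded if and only if $v\in D$. In particular, $\{x_t\}$ is bounded if and only if $0\in D$.
\end{theorem}

Call an index $i$ \emph{essential} if $k+\sigma k'=0$ for some $k\in\conv\Delta_i(X)$, $k'\in D$ and $\sigma\ge0$. For convergence, the hypothesis of \cite{zas} is needed only for the essential branches.

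\begin{theorem}\label{t:conv}
Let the maps $T_i$ be piecewise affine, let (A3) hold, and let $0\in D$. Then every index used infinitely often by an orbit is essential. If the maps with essential indices have a common fixed point, then every orbit converges.
\end{theorem}

\section{An auxiliary result}

A \emph{system} on a finite-dimensional Euclidean space $Y$ consists of numbers $\rho\in[0,1)$ and $r\ge0$, a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$, and a finite set of pairs $(U,w)$, where $U$ is a linear subspace of $Y$ and $w\in Y$ is orthogonal to $U$.

A \emph{path} of the system is a sequence $x_0,\dots,x_N\in Y$ together with, for each $t<N$, a pair $(U_t,w_t)$ of the system, a number $\lambda_t\in[\kappa,2]$ and vectors $q_t\in U_t$, $e_t\in Y$, such that, with $p_t=\|P_{U_t}x_t\|$,
\begin{equation}\label{e:path}
x_{t+1}=x_t-P_{U_t}x_t+q_t+\lambda_tw_t+e_t,\qquad
\|q_t\|\le\rho p_t+r,\qquad \ip{x_t}{w_t}\le\psi(p_t).
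\end{equation}
For $n\le N$ put
\[
\E_n=\sum_{t<n}\|e_t\|,\qquad S_n(L)=\sum_{t<n,\ p_t\ge L}p_t .
\]

\begin{lemma}\label{l:main}
For every system there are $K,L\ge1$ such that every path satisfies
\[
\max_{t\le N}\|x_t\|+S_N(L)\le K(1+\|x_0\|+\E_N).
\]
\end{lemma}

\begin{proof}
We use induction on $\dim Y$. The case $\dim Y=0$ is trivial. Choose $W\ge1$ with $\|w\|\le W$ for all pairs, and put $M=r+2W$. The vector $q_t$ is the sum of a vector of $U_t$ of norm at most $\rho p_t$ and a vector of norm at most $r$. Hence
\begin{align}
\|x_{t+1}\|&\le\big(\|x_t\|^2-(1-\rho^2)p_t^2\big)^{1/2}+M+\|e_t\|,\label{e:one}\\
\|x_{t+1}-x_t\|&\le2p_t+M+\|e_t\|.\label{e:two}
\end{align}
In Steps 1--3 we show that each unit vector $u\in Y$ has the following property.

\medskip
(a) There are $\epsilon,c\in(0,1)$ and $R,K_*,L_*\ge1$ such that for each path with $N\ge1$, $\tau:=\|x_0\|\ge R$ and $\|x_0-\tau u\|<\epsilon\tau$, there is $n\in\{1,\dots,N\}$ for which
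\begin{gather}
\max_{t\le n}\|x_t\|+S_n(L_*)\le K_*(\tau+\E_n),\label{e:a1}\\
n=N\quad\text{or}\quad\|x_n\|\le(1-c)\tau+K_*\E_n.\label{e:a2}
\end{gather}

\emph{Step 1. Projection onto $u^\perp$.}
Call a pair $(U,w)$ \emph{transversal} if $P_Uu\ne0$. If $P_Uu=0$, call it \emph{inward}, \emph{neutral} or \emph{outward} according as $\ip uw$ is negative, zero or positive. We use the same words for the steps of a path. Let $\delta\in(0,1]$ be a lower bound for all the nonzero numbers among $\|P_Uu\|$ and $|\ip uw|$.

Define a system on $u^\perp$ with the same $\rho,r,\psi$. Its pairs are the neutral pairs $(U,w)$, and the pairs $(U,0)$ for which some $(U,w)$ is inward or outward. Let $K',L'$ be the constants given for it by the induction hypothesis.

Consider a path whose first $l$ steps are not transversal. Let $N_-$ and $N_+$ be the numbers of inward and outward steps among them. Write $x_t=h_tu+y_t$ with $y_t\perp u$. Then $y_0,\dots,y_l$ is a path of the new system with the same numbers $p_t$: at an inward or outward step we include the projection of $\lambda_tw_t$ in the error. Its total error is at most $\E_l+2W(N_-+N_+)$. Also $h_{t+1}-h_t=\lambda_t\ip u{w_t}+\ip u{e_t}$ for $t<l$. Put
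\[
Q=\|y_l\|+|h_l-h_0|+S_l(L'),\qquad K_1=2W(K'+1).
\]
We obtain
\[
Q\le K_1(1+\|y_0\|+\E_l+N_-+N_+),\qquad
\kappa\delta N_-\le h_0-h_l+2WN_++\E_l .
\]
Therefore, with $K_3=K_1/(\kappa\delta)$ and $K_2=K_1+2WK_3$,
\begin{equation}\label{e:Q1}
Q\le K_2(1+\|y_0\|+\E_l+N_+)+K_3(h_0-h_l).
\end{equation}

\emph{Step 2. Outward steps are rare.}
Fix $\theta\in(0,1/2)$ so small that
\begin{equation}\label{e:theta}
\theta W\le\delta/2,\qquad16\theta K_3\le1,\qquad(1+\theta)^2-(1-\rho^2)\delta^2/4\le(1-2\theta)^2.
\end{equation}
Put $\epsilon=\theta/(14K_2)$, $c=\theta^2$, $L_*=L'$ and $L''=\max\{L',2K_2\}$. Choose $R$ such that $\epsilon R\ge M$ and $\delta R/2>\psi(L'')$.

Take a path as in (a). Let $l$ be the least $t$ such that $t=N$, or $\|x_t-\tau u\|>\theta\tau$, or step $t$ is transversal. If a step $t<l$ is outward, then
\[
\psi(p_t)\ge\ip{x_t}{w_t}\ge\delta\tau-\theta\tau W\ge\delta R/2>\psi(L''),
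\]
so $p_t>L''$. Hence $K_2N_+\le S_l(L')/2\le Q/2$. Since $1+\|y_0\|\le2\epsilon\tau$ and $h_0\le\tau$, inequality \eqref{e:Q1} gives
\begin{equation}\label{e:Q2}
Q\le2K_2(2\epsilon\tau+\E_l)+2K_3(\tau-h_l).
\end{equation}

\emph{Step 3. Proof of (a).}
Put $n=l$ if $l=N$ or $\|x_l-\tau u\|>\theta\tau$, and put $n=l+1$ otherwise. Then $1\le n\le N$, and $\|x_t-\tau u\|\le\theta\tau$ for all $t<n$. Thus $\|x_t\|\le2\tau$ for $t<n$, and $\|x_n\|\le3\tau+\E_n$ by \eqref{e:one}. Consequently $\tau-h_l\le4\tau+\E_n$ and $S_n(L')\le Q+2\tau$. So \eqref{e:a1} follows from \eqref{e:Q2}, with a constant $K_*$ independent of the path. We take $K_*\ge1+3/\epsilon$. Then \eqref{e:a2} holds if $\E_n>\epsilon\tau$. It remains to prove it when $n<N$ and $\E_n\le\epsilon\tau$.

Suppose that $n=l+1$. Then step $l$ is transversal, and $p_l\ge(\delta-\theta)\tau\ge\delta\tau/2$. By \eqref{e:one} and \eqref{e:theta},
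\[
\|x_n\|\le(1-2\theta)\tau+2\epsilon\tau\le(1-c)\tau .
\]

Suppose that $n=l$. Then $\mu:=\|x_l-\tau u\|>\theta\tau$. Step $l-1$ is not transversal, so $p_{l-1}\le\|x_{l-1}-\tau u\|\le\theta\tau$, and \eqref{e:two} gives $\mu\le3\theta\tau+2\epsilon\tau\le4\theta\tau$. By \eqref{e:Q2},
\[
\mu\le Q+\epsilon\tau\le7K_2\epsilon\tau+2K_3(\tau-h_l)\le\mu/2+2K_3(\tau-h_l).
\]
Hence $\tau-h_l\ge\mu/(4K_3)\ge4\theta\mu$, and
\[
\|x_l\|^2=\tau^2-2\tau(\tau-h_l)+\mu^2\le\tau^2-4\theta\tau\mu\le(1-4\theta^2)\tau^2\le(1-c)^2\tau^2 .
\]
This proves (a).

\emph{Step 4. Paths outside a ball.}
The unit sphere is covered by finitely many of the open balls with center $u$ and radius $\epsilon=\epsilon(u)$. Take the least of the corresponding constants $c$, and the largest $R,K_*,L_*$. Then the conclusion of (a) holds for every path with $N\ge1$ and $\|x_0\|\ge R$.

Suppose that $\|x_t\|\ge R$ for all $t<N$. Applying (a) repeatedly, we cut the path into consecutive segments, with initial norms $\tau_j$ and total errors $\E^{(j)}$, such that $\tau_{j+1}\le(1-c)\tau_j+K_*\E^{(j)}$. Then $c\sum_j\tau_j\le\|x_0\|+K_*\E_N$. Summing \eqref{e:a1} over the segments, we find $K_0\ge1$, independent of the path, such that
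\begin{equation}\label{e:far}
\max_{t\le N}\|x_t\|+S_N(L_*)\le K_0(\|x_0\|+\E_N).
\end{equation}

\emph{Step 5. Arbitrary paths.}
Fix $L>\max\{L_*,2K_0(R+M)\}$. Split the set $\{t<N:\|x_t\|\ge R\}$ into maximal blocks $\{s,\dots,s'-1\}$ of consecutive integers. Indices outside the blocks do not contribute to $S_N(L)$, because $p_t\le\|x_t\|$. A block with $s=0$ is handled by \eqref{e:far}.

For a block with $s>0$, \eqref{e:one} gives $\|x_s\|\le R+M+\|e_{s-1}\|$. Put $\E'=\sum_{t=s-1}^{s'-1}\|e_t\|$. By \eqref{e:far},
\[
\max_{s\le t\le s'}\|x_t\|+\sum_{s\le t<s',\ p_t\ge L_*}p_t\le K_0(R+M+\E').
\]
If $\E'\le R+M$, then the right-hand side is less than $L$, and the block contributes nothing to $S_N(L)$. Otherwise it contributes at most $2K_0\E'$. The sums $\E'$ of different blocks involve disjoint sets of indices. Hence $S_N(L)\le K_0\|x_0\|+3K_0\E_N$.

The estimates for the blocks also bound $\|x_t\|$ whenever $t-1$ lies in a block. For all other $t\ge1$, \eqref{e:one} gives $\|x_t\|\le R+M+\E_N$. The induction is complete.
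\end{proof}

\section{Proof of Theorem \ref{t:bdd}}

For each $i$, cover $X$ by finitely many polyhedra on which $T_i$ is affine. Those with nonempty interior already cover $X$, since their union is closed and dense. On such a polyhedron write $\Delta_i(x)=\xi-Gx$, with $G$ linear. We call the finitely many pairs $(G,\xi)$ the \emph{affine pieces}. By (A1) and homogeneity,
\begin{equation}\label{e:G}
\ip x{Gx}\ge\|Gx\|^2\qquad\text{for all }x\in X.
\end{equation}
In particular $\|G\|\le1$. Put $U=(\ker G)^\perp$ and $w=\xi-P_U\xi$. If $Gz=0$, then $\ip{x+sz}{Gx}\ge0$ for all real $s$, so $\ip z{Gx}=0$. Thus $G(X)\subset U$.

Choose $\sigma\in(0,1]$ and $r_0>0$ such that, for all the pieces, $\|\xi\|\le r_0$ and $\|Gy\|\ge\sigma\|y\|$ for $y\in U$. By \eqref{e:G}, for $y\in U$ and $\lambda\in[\kappa,2-\kappa]$,
\[
\|y-\lambda Gy\|^2\le\|y\|^2-\lambda(2-\lambda)\|Gy\|^2\le\rho^2\|y\|^2,
\]
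where $\rho=(1-\kappa(2-\kappa)\sigma^2)^{1/2}<1$.

Let $d=\xi-Gx\in T(x)-x$ and $p=\|P_Ux\|$. Then
\[
x+\lambda d=x-P_Ux+q+\lambda w,\qquad q=P_Ux-\lambda GP_Ux+\lambda P_U\xi\in U .
\]
We have $\|q\|\le\rho p+2r_0$ and $\|d\|\le r_0+p$. By (A2) there is a nondecreasing function $\omega\ge0$ with $\ip xd\le\omega(\|d\|)$ for all $x$ and all $d\in T(x)-x$. Since $w=d-P_Ud$,
\[
\ip xw=\ip xd-\ip{P_Ux}d\le\omega(r_0+p)+p(r_0+p)=:\psi(p).
\]
Thus every initial segment of the sequence in Theorem \ref{t:bdd} is a path of one fixed system. Let $L$ be the constant of Lemma \ref{l:main}. If $\|d_t\|\ge2\max\{L,r_0\}$, then $p_t\ge\|d_t\|/2\ge L$. The theorem follows from the lemma on letting $N\to\infty$. \qed

\section{Proof of Theorem \ref{t:drift}}

For use in Section 8 we prove slightly more. Let $T$ be any set-valued operator on $X$, with orbits defined by \eqref{e:orbit}. Suppose that a convex set $D$ contains all the sets $T(x)-x$, that \eqref{e:greedy} holds, and that $T$ has the following property.

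\medskip
(b) For each $u\in X$ such that $\ip u\cdot$ is bounded from below on $D$, and each $\epsilon>0$, there is $C>0$ such that for all $x\in X$ and $d\in T(x)-x$ there is $k\in X$ with
\[
\|k\|\le C,\qquad\ip u{k-d}\le\epsilon,\qquad\ip x{d-k}\le-\|d\|^2+C(1+\|d\|).
\]

Property (b) follows from (A1) and (A3). Indeed, for each $i$ choose $z_i$ such that $k_i=\Delta_i(z_i)$ minimizes $\ip u\cdot$ on $\Delta_i(X)$ to within $\epsilon$. If $d=\Delta_i(x)$, then
\[
\ip x{d-k_i}\le\ip{z_i}{d-k_i}-\|d-k_i\|^2
\]
by (A1), so we may take $k=k_i$. It therefore suffices to prove the next lemma.

\begin{lemma}\label{l:drift}
The conclusions of Theorem \ref{t:drift} hold for every such operator $T$.
\end{lemma}

\begin{proof}
Let $u,\epsilon,C$ be as in (b), let $\tau\ge0$, and put $y_t=x_t-\tau u$. If $k$ corresponds to $(x_t,d_t)$, then
\begin{align*}
\|y_{t+1}\|^2-\|y_t\|^2&=\lambda_t\big(2\ip{x_t}{d_t-k}+2\tau\ip u{k-d_t}+2\ip{y_t}k+\lambda_t\|d_t\|^2\big)\\
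&\le\lambda_t\big(-\kappa\|d_t\|^2+2C(1+\|d_t\|)+2\epsilon\tau+2C\|y_t\|\big).
\end{align*}
Hence there is $C'=C'(u,\epsilon)$, independent of $\tau$ and $t$, such that
\begin{equation}\label{e:y}
\|y_{t+1}\|^2+\tfrac{\kappa^2}2\|d_t\|^2\le\|y_t\|^2+4\epsilon\tau+C'(1+\|y_t\|).
\end{equation}
Taking $u=0$ and $\tau=0$, we obtain $C_0\ge1$ such that
\begin{equation}\label{e:x}
\|x_{t+1}\|^2+\tfrac{\kappa^2}2\|d_t\|^2\le\|x_t\|^2+C_0(1+\|x_t\|),\qquad\|x_{t+1}\|\le\|x_t\|+C_0 .
\end{equation}
We now show that an escaping orbit produces a separating hyperplane.

\medskip
(c) Suppose that either $\gamma=0$ and the orbit is unbounded, or $0<\gamma<\limsup_t\|x_t\|/\Lambda_t$. Then there is a unit vector $u$ in the linear span of $D$ with $\ip uk\ge\gamma$ for all $k\in D$.
\medskip

\emph{Step 1. Choice of $u$.}
Put $\chi(t)=\|x_t\|-\gamma\Lambda_t$. In both cases there are $\sigma>0$ and times $t_j$ with $\|x_{t_j}\|\to\infty$ and $\chi(t_j)\ge\sigma\|x_{t_j}\|$. For large $j$ let $s_j$ be the last $t<t_j$ with $\chi(t)\le\chi(t_j)/2$, and put $\tau_j=\|x_{s_j}\|$. Then
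\begin{equation}\label{e:window}
\|x_t\|\ge\tau_j+\gamma(\Lambda_t-\Lambda_{s_j})\qquad\text{for }s_j\le t\le t_j .
\end{equation}
Since $\chi(t+1)\le\chi(t)+C_0$, we have $\tau_j\ge\chi(t_j)/2-C_0\to\infty$ and $t_j-s_j\ge\chi(t_j)/(2C_0)$. Since $\tau_j\le\|x_{t_j}\|$, it follows that $t_j-s_j\ge c\tau_j$, where $c=\sigma/(2C_0)$. Passing to a subsequence, assume that $x_{s_j}/\tau_j\to u$. The unit vector $u$ lies in the span of $D$, because every $x_t-x_0$ does. From now on we write $s=s_j$ and $\tau=\tau_j\ge1$.

\emph{Step 2. The function $\ip u\cdot$ is bounded from below on $D$.}
By \eqref{e:window}, $\|x_{s+1}\|\ge\|x_s\|$. This gives $\ip{x_s}{d_s}\ge-\|d_s\|^2$ and, by \eqref{e:x}, $\|d_s\|^2\le4C_0\kappa^{-2}\tau$. For $k\in D$, \eqref{e:greedy} yields
\[
\ip{x_s}k\ge-4(1+\beta)C_0\kappa^{-2}\tau-c_k .
\]
Dividing by $\tau$ and letting $j\to\infty$, we get $\ip uk\ge-4(1+\beta)C_0\kappa^{-2}$.

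\emph{Step 3. The steps after time $s$ are short on average.}
Fix $\epsilon>0$. By Step 2, \eqref{e:y} holds for $y_t=x_t-\tau u$, with $C'$ independent of $j$. Choose $\theta\in(0,\epsilon)$ with $C'\theta\le\epsilon$, and $\eta\in(0,c)$ with $7\epsilon\eta\le\theta^2$. Put $N=\lfloor\eta\tau\rfloor$. Since $\|y_s\|/\tau\to0$, for large $j$ we have $N\ge1$, $C'\le\epsilon\tau$ and $\|y_s\|^2\le\epsilon N\tau$. As long as $\|y_t\|\le\theta\tau$, the last two terms of \eqref{e:y} add up to at most $6\epsilon\tau$. By induction on $l=0,\dots,N$,
\begin{equation}\label{e:avg}
\|y_{s+l}\|^2+\frac{\kappa^2}2\sum_{t=s}^{s+l-1}\|d_t\|^2\le\epsilon N\tau+6\epsilon l\tau\le7\epsilon N\tau\le\theta^2\tau^2 .
\end{equation}

\emph{Step 4. Proof of (c).}
Let $k\in D$. By \eqref{e:greedy} and \eqref{e:avg}, for $s\le t<s+N$,
\[
\|x_{t+1}\|^2-\|x_t\|^2\le2\lambda_t\big(\tau\ip uk+\epsilon\tau\|k\|+c_k+(1+\beta)\|d_t\|^2\big).
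\]
Sum these inequalities and put $\Lambda=\Lambda_{s+N}-\Lambda_s\ge\kappa N$. Since $s+N\le t_j$, the sum of the left-hand sides is at least $2\gamma\tau\Lambda$, by \eqref{e:window}. Dividing by $2\tau\Lambda$ and using \eqref{e:avg}, we obtain
\[
\gamma\le\ip uk+\epsilon\|k\|+c_k/\tau+28(1+\beta)\kappa^{-3}\epsilon .
\]
Letting $j\to\infty$ and then $\epsilon\to0$ proves (c).

If $\limsup_t\|x_t\|/\Lambda_t>\gamma>\|v\|$, then (c) gives $\ip uv\ge\gamma$, which is impossible. Hence $\limsup_t\|x_t\|/\Lambda_t\le\|v\|$. The vector $(x_t-x_0)/\Lambda_t$ belongs to $D$, so it converges to $v$ by \eqref{e:v}. Finally, if the orbit is unbounded, then (c) with $\gamma=0$ shows that $0\notin\ri D$.
\end{proof}

\section{Proofs of Theorems \ref{t:ray} and \ref{t:conv}}

\begin{proof}[Proof of Theorem \ref{t:ray}]
Put $y_t=x_t-\Lambda_tv$, so that $y_{t+1}=y_t+\lambda_t(d_t-v)$.

Suppose that $\{y_t\}$ is bounded. Then $\{d_t\}$ is bounded. The set $\bigcup_i\Delta_i(X)$ is a finite union of polyhedra, so it is closed. Hence all the $d_t$ lie in a compact set $D_0\subset D$. The vectors $(x_t-x_0)/\Lambda_t$ lie in the compact set $\conv D_0\subset D$ and converge to $v$. Thus $v\in D$.

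Conversely, suppose that $v\in D$. By Theorem \ref{t:drift}, $x_t/\Lambda_t\to v$. Since $\Lambda_{t+1}/\Lambda_t\to1$, this implies $d_t/\Lambda_t\to0$. For each $t$ choose an affine piece $(G,\xi)$, as in Section 4, with $d_t=\xi-Gx_t$. Dividing by $\Lambda_t$, we see that every piece chosen infinitely often satisfies $Gv=0$. So for all large $t$,
\[
d_t-v=\xi-v-Gy_t .
\]
Moreover, by \eqref{e:greedy} with $k=v$ and by \eqref{e:v},
\[
\ip{y_t}{d_t-v}=\ip{x_t}{d_t-v}-\Lambda_t\ip v{d_t-v}\le\beta\|d_t\|^2+c_v .
\]
Consider the finitely many affine maps $y\mapsto y+\xi-v-Gy$. They satisfy (A1), by \eqref{e:G}. At a point $y$, select those whose displacement $d'$ satisfies $\ip y{d'}\le\beta\|d'+v\|^2+c_v$. This selection rule satisfies (A2), and a tail of $\{y_t\}$ is an orbit for it. By Theorem \ref{t:bdd}, $\{y_t\}$ is bounded.

The last assertion follows, since each of its two conditions implies $v=0$.
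\end{proof}

\begin{proof}[Proof of Theorem \ref{t:conv}]
Let $d_t=\Delta_{i_t}(x_t)$. By Theorem \ref{t:ray} the orbit lies in a cube $Z$. Each $\Delta_i(Z)$ is a finite union of polytopes. Hence the convex cone $\mathcal K$ generated by these sets is closed. It is contained in $\{\sigma k':\sigma\ge0,\ k'\in D\}$.

Suppose that $i_t=i$ infinitely often, and for large $t$ put
\[
\Lambda_t'=\sum_{s<t,\ i_s=i}\lambda_s,\qquad k_t=\frac1{\Lambda'_t}\sum_{s<t,\ i_s=i}\lambda_sd_s\in\conv\Delta_i(Z).
\]
Then $(x_t-x_0)/\Lambda_t'-k_t\in\mathcal K$ and $\Lambda_t'\to\infty$. Any limit point $k$ of $\{k_t\}$ lies in $\conv\Delta_i(Z)$ and satisfies $-k\in\mathcal K$. So $i$ is essential.

For the second assertion we use the following case of \cite[Theorem 6.2]{zas}. Suppose that finitely many continuous maps $S_i:X\to X$ have a common fixed point, and that $\|S_i(x)-z\|<\|x-z\|$ whenever $S_i(z)=z$ and $S_i(x)\ne x$. Then every sequence $x_{t+1}=(1-\alpha_t)x_t+\alpha_tS_{i_t}(x_t)$, with $\alpha_t$ in a compact subset of $(0,1)$, converges. By (A1), this applies to a tail of our orbit, with $S_i=Id+(2-\kappa/2)\Delta_i$ for essential $i$ and $\alpha_t=\lambda_t/(2-\kappa/2)$.
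\end{proof}

\section{Douglas--Rachford iterations}

Let $A=\bigcup_iA_i$ and $B=\bigcup_jB_j$ be finite unions of nonempty closed subsets of $X$, which we call pieces. Let $P_A(x)$ denote the set of points of $A$ nearest to $x$. A \emph{Douglas--Rachford orbit} is a sequence such that
\begin{equation}\label{e:dr}
a_t\in P_A(x_t),\qquad b_t\in P_B(2a_t-x_t),\qquad x_{t+1}=x_t+\lambda_t(b_t-a_t),
\end{equation}
where $\lambda_t\in[\kappa,2-\kappa]$. The starting point and the choices among nearest points are arbitrary. The classical algorithm has $\lambda_t=1$. The averaged shadows are
\[
\bar a_t=\frac1{\Lambda_t}\sum_{s<t}\lambda_sa_s\in\conv A,\qquad
\bar b_t=\frac1{\Lambda_t}\sum_{s<t}\lambda_sb_s\in\conv B .
\]
The \emph{gap vector} $v$ is the element of least norm in the closure of $\conv B-\conv A$. The set of nearest pairs of the convex hulls is
\[
\mathcal N=\{(a,b)\in\conv A\times\conv B:\ b-a=v\}.
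\]
We use the following assumption.

\medskip
(A4) There is $C>0$ such that $\|a\|\le C(1+\|b-a\|)$ for all $a\in A$ and $b\in B$.
\medskip

If (A4) fails, then there are $a^n\in A$ and $b^n\in B$ with $\|a^n\|\to\infty$ such that $a^n/\|a^n\|$ and $b^n/\|a^n\|$ have the same limit. So (A4) holds if $A$ and $B$ have no common asymptotic direction, and in particular if one of them is bounded. For convex pieces it holds if no $A_i$ and $B_j$ share a nonzero recession direction.

The next theorem, proved in Section 8, also admits nonconvex pieces, such as tori and sets of matrices of bounded rank.

\begin{theorem}\label{t:dr1}
Let each piece be convex, or compact, or a translate of a not necessarily convex cone. Let (A4) hold. Then every Douglas--Rachford orbit satisfies
\[
\lim_{t\to\infty}x_t/\Lambda_t=\lim_{t\to\infty}(\bar b_t-\bar a_t)=v .
\]
If $\ri\conv A\cap\ri\conv B\ne\emptyset$, then every orbit is bounded.
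\end{theorem}

For polyhedral pieces we obtain exact criteria. This theorem and the next are proved in Section 9.

\begin{theorem}\label{t:dr2}
Let the pieces be polyhedra, let (A4) hold, and let $\{x_t\}$ be a Douglas--Rachford orbit.
\begin{enumerate}
\item The orbit is bounded if and only if $\conv A\cap\conv B\ne\emptyset$.
\item The sequence $\{x_t-\Lambda_tv\}$ is bounded if and only if $\mathcal N\ne\emptyset$. In this case $\{a_t\}$ and $\{b_t\}$ are bounded, and the distance from $(\bar a_t,\bar b_t)$ to $\mathcal N$ is $O(1/t)$.
\item Let $\conv A\cap\conv B\ne\emptyset$. Call $A_i$ relevant if $\theta a+(1-\theta)a'\in\conv B$ for some $a\in A_i$, $a'\in\conv A$ and $\theta\in(0,1]$, and define the relevant $B_j$ symmetrically. Then $a_t$ and $b_t$ lie in relevant pieces for all large $t$. If all the relevant pieces have a common point, then $\{x_t\}$ converges and the distance from $a_t$ to $A\cap B$ tends to zero.
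\end{enumerate}
\end{theorem}

In particular, under (A4) the orbits of every feasible polyhedral problem are bounded. Also, $\mathcal N\ne\emptyset$ whenever $A$ and $B$ are bounded. One cannot expect convergence to $A\cap B$ in general; see \cite{bn}. For instance, if $A=\{-1,1,5\}$ and $B=\{0,5\}$, then $x_t=(-1)^t/2$ is an orbit.

Finally, consider the problem of minimizing $f+g$, where $f=\min_if_i$ and $g=\min_jg_j$ are minima of finitely many proper lower semicontinuous convex functions, as in \cite{dt}. Let $\prox_f(x)$ be the set of minimizers of $f+\frac12\|\cdot-x\|^2$, and replace \eqref{e:dr} by
\begin{equation}\label{e:drf}
a_t\in\prox_f(x_t),\qquad b_t\in\prox_g(2a_t-x_t),\qquad x_{t+1}=x_t+\lambda_t(b_t-a_t).
\end{equation}

\begin{theorem}\label{t:dr3}
Put $A=\dom f$ and $B=\dom g$. Assume one of the following:
\begin{enumerate}
\item[(i)] (A4) holds;
\item[(ii)] all $f_i,g_j$ are piecewise linear-quadratic, and for all $i,j$, all $a,b\in X$ and all $z\ne0$,
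\[
\lim_{s\to\infty}\big(f_i(a+sz)+g_j(b+sz)\big)/s=\infty .
\]
\end{enumerate}
Then the conclusions of Theorem \ref{t:dr1} hold for \eqref{e:drf}. If all $f_i,g_j$ are piecewise linear-quadratic, then assertions 1 and 2 of Theorem \ref{t:dr2} hold as well.
\end{theorem}

The hypotheses are unchanged when $f$ and $g$ are multiplied by a positive number, so every step size is allowed. For $\lambda_t=1$, the iteration \eqref{e:drf} is ADMM for the constraint $a=b$, with scaled multiplier $x_t-a_t$. Thus, in the piecewise linear-quadratic case, the iterates and multipliers of ADMM are bounded if and only if $\conv\dom f\cap\conv\dom g\ne\emptyset$. This covers convex quadratic programs with binary variables, for which ADMM is used as a heuristic \cite{tmbb}, provided that the objective is strictly convex or one of the two domains is bounded.

\section{Proof of Theorem \ref{t:dr1}}

Let $T(x)$ be the set of points $x+b-a$ with $a\in P_A(x)$ and $b\in P_B(2a-x)$. Write $d=b-a$, and put
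\[
D=\conv(B-A)=\conv B-\conv A .
\]
By (A4), there is $C_1>0$ such that for all such $x,a,b$,
\begin{equation}\label{e:ab}
\|a\|+\|b\|\le C_1(1+\|d\|).
\end{equation}

We first verify \eqref{e:greedy}, in a form which also applies to \eqref{e:drf}. Let $f$ and $g$ be the indicator functions of $A$ and $B$. Let $k=b'-a'$ with $a'\in A$ and $b'\in B$. By the definition of $a$ and $b$,
\begin{align*}
f(a)+\tfrac12\|a\|^2-\ip xa&\le f(a')+\tfrac12\|a'\|^2-\ip x{a'},\\
g(b)+\tfrac12\|b\|^2-\ip{2a-x}b&\le g(b')+\tfrac12\|b'\|^2-\ip{2a-x}{b'} .
\end{align*}
Add these inequalities and use $2\ip a{b-b'}\le2\|a\|^2+\|b\|^2+\|b'\|^2$. This gives
\begin{equation}\label{e:sum}
\ip x{d-k}\le2\|a\|^2+\|b\|^2-f(a)-g(b)+c(a',b'),
\end{equation}
where $c(a',b')$ depends only on $a'$ and $b'$. By \eqref{e:ab}, inequality \eqref{e:greedy} holds for all $k\in B-A$, with $\beta$ independent of $k$. Taking convex combinations extends it to all $k\in D$.

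Next we verify property (b) of Section 5. Let $\ip u\cdot$ be bounded from below on $D$, and let $\epsilon>0$. Then $\ip u\cdot$ is bounded from above on $A$ and from below on $B$. We claim that there are points $\hat a_i\in A_i$ and a constant $C_2$ such that
\[
\ip ua\le\ip u{\hat a_i}+\epsilon/2,\qquad\ip{x-a}{\hat a_i-a}\le C_2\qquad\text{whenever }a\in P_{A_i}(x).
\]
If $A_i$ is convex or compact, let $\hat a_i$ maximize $\ip u\cdot$ on $A_i$ to within $\epsilon/2$. The second inner product is then at most $0$ in the convex case, and at most $\frac12\|\hat a_i-a\|^2$ in the compact case. If $A_i$ is a translate of a cone, let $\hat a_i$ be its apex. A linear function bounded from above on $A_i$ is maximal at the apex. The second inner product vanishes, because $\|x-\hat a_i-s(a-\hat a_i)\|$, $s\ge0$, is minimal at $s=1$. This proves the claim.

In the same way, increasing $C_2$ if necessary, we find $\hat b_j\in B_j$ such that $\ip ub\ge\ip u{\hat b_j}-\epsilon/2$ and $\ip{y-b}{\hat b_j-b}\le C_2$ whenever $b\in P_{B_j}(y)$.

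Now let $a\in P_A(x)\cap A_i$ and $b\in P_B(2a-x)\cap B_j$, and put $k=\hat b_j-\hat a_i$. Then $\ip u{k-d}\le\epsilon$, and
\begin{align*}
2C_2&\ge\ip{x-a}{\hat a_i-a}+\ip{2a-x-b}{\hat b_j-b}\\
&=\ip x{d-k}+\|d\|^2+\ip ak-\ip d{\hat b_j}.
\end{align*}
There are finitely many such $k$. Together with \eqref{e:ab}, this proves (b).

The theorem follows from Lemma \ref{l:drift}, since $\bar b_t-\bar a_t=(x_t-x_0)/\Lambda_t$ and $\ri D=\ri\conv B-\ri\conv A$. \qed

\section{Proofs of Theorems \ref{t:dr2} and \ref{t:dr3}}

We treat \eqref{e:drf}. The setting of Theorem \ref{t:dr2} is the case in which $f_i$ and $g_j$ are the indicator functions of $A_i$ and $B_j$. Put
\[
T_{ij}=Id-\prox_{f_i}+\prox_{g_j}\circ(2\prox_{f_i}-Id).
\]
This is the average of the identity and the nonexpansive map $(2\prox_{g_j}-Id)\circ(2\prox_{f_i}-Id)$, so (A1) holds \cite{bc}. A convex piecewise linear-quadratic function has a polyhedral domain and a piecewise affine proximal map \cite[Proposition 12.30]{rw}. So for such functions the maps $T_{ij}$ are piecewise affine.

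If $a\in\prox_f(x)$ and $f(a)=f_i(a)$, then $a=\prox_{f_i}(x)$, and likewise for $g$. Let $\phi(x)$ consist of the pairs $(i,j)$ such that $a=\prox_{f_i}(x)$ belongs to $\prox_f(x)$ and $b=\prox_{g_j}(2a-x)$ belongs to $\prox_g(2a-x)$. Then the sequences \eqref{e:drf} are the orbits of Section 2.

We claim that \eqref{e:ab} holds for all $a=\prox_{f_i}(x)$ and $b=\prox_{g_j}(2a-x)$. Under (A4) this is clear. Assume (ii), and suppose that the claim fails. Then it fails on a polyhedron $P$ on which $x\mapsto(a,d)$ is affine. The image of $P$ is a polyhedron with a recession direction $(z,0)$, $z\ne0$. Since $P$ is the sum of a polytope and a polyhedral cone, this direction is the image of a recession direction of $P$. Hence there is a ray $x(s)$, $s\ge0$, along which $a(s)=a+sz$ and $b(s)=b+sz$. The subgradients
\[
x(s)-a(s)\in\partial f_i(a(s)),\qquad2a(s)-x(s)-b(s)\in\partial g_j(b(s))
\]
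add up to $a-b$. Therefore
\[
f_i(a+sz)+g_j(b+sz)\le f_i(a)+g_j(b)+s\ip{a-b}z ,
\]
which contradicts (ii). The claim is proved.

Each $f_i$ and $g_j$ has an affine minorant. Hence \eqref{e:sum} and \eqref{e:ab} give \eqref{e:greedy} for $D=\conv B-\conv A$, as in Section 8. The range of $T_{ij}-Id$ lies in $\dom g_j-\dom f_i\subset D$. So (A3) holds, and Theorem \ref{t:drift} yields the conclusions of Theorem \ref{t:dr1}.

Now let the functions be piecewise linear-quadratic. We have $v\in D$ exactly when $\mathcal N\ne\emptyset$, and $0\in D$ exactly when the convex hulls meet. Thus both boundedness criteria follow from Theorem \ref{t:ray}.

Suppose that $\mathcal N\ne\emptyset$. Then $\{d_t\}$ is bounded, and by \eqref{e:ab} so are $\{a_t\}$ and $\{b_t\}$. Choose a cube $Z$ which contains all $a_t,b_t$ and is so large that the polytope
\[
\Pi=\conv(A\cap Z)\times\conv(B\cap Z)
\]
meets $\mathcal N$. By Hoffman's error bound \cite{hoff}, the distance from a point $(a,b)\in\Pi$ to $\Pi\cap\mathcal N$ is at most a constant times $\|b-a-v\|$. Finally, $(\bar a_t,\bar b_t)\in\Pi$ and
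\[
\bar b_t-\bar a_t-v=(x_t-\Lambda_tv-x_0)/\Lambda_t=O(1/t).
\]
This proves Theorem \ref{t:dr3} and assertions 1 and 2 of Theorem \ref{t:dr2}.

For assertion 3, let the index $(i,j)$ be essential. Since $B_j-A_i$ is convex, there are $a\in A_i$, $b\in B_j$, $a'\in\conv A$, $b'\in\conv B$ and $\sigma\ge0$ with $a+\sigma a'=b+\sigma b'$. Dividing by $1+\sigma$, we see that $A_i$ and $B_j$ are relevant. A common point of the relevant pieces is therefore fixed by every $T_{ij}$ with an essential index. It remains to apply Theorem \ref{t:conv}. If the orbit converges, then $b_t-a_t\to0$, so every limit point of the bounded sequence $\{a_t\}$ lies in $A\cap B$. \qed

\section{Examples}

In both examples $\lambda_t=1$ and $A\cap B\ne\emptyset$.

\begin{example}
Polyhedrality cannot be dropped from Theorem \ref{t:dr2}, even for compact convex pieces. In $\mathbb R^2$ let $z=(5,0)$ and $B=\{0,z\}$. Let $A$ consist of $z$ and the two closed unit discs centered at $(\pm1,1)$.

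Let $x_t=(\xi_t,-\tau_t)$ with $|\xi_t|\le1$ and $\tau_t\ge0$. Then $a_t$ lies on a disc whose center is at distance $\ell_t=((1-|\xi_t|)^2+(1+\tau_t)^2)^{1/2}$ from $x_t$. The first coordinate of $2a_t-x_t$ is at most $2$, so $b_t=0$. Consequently
\[
|\xi_{t+1}|=(1-|\xi_t|)(1-1/\ell_t),\qquad\tau_{t+1}=\tau_t+1-(1+\tau_t)/\ell_t\ge\tau_t .
\]
One of any two consecutive times has $|\xi_t|\le1/2$. If $\{\tau_t\}$ were bounded, its increments at these times would be bounded away from zero, which is impossible. So $\tau_t\to\infty$.
\end{example}

\begin{example}
Assumption (A4) cannot be dropped from Theorem \ref{t:dr1} or Theorem \ref{t:dr2}. Identify $\mathbb R^2$ with $\mathbb C$, and let
\[
H=\{s-\mathrm i:\ s\ge0\},\qquad\ell=\mathbb R(2-\mathrm i),\qquad A=H\cup(-H)\cup\ell,\qquad B=\mathbb R .
\]
If $a_t\in H$ and $\operatorname{Re}x_t\ge0$, then $x_{t+1}=x_t+\mathrm i$. If $a_t\in\ell$, then $x_{t+1}=\zeta x_t$, where $\zeta=(4+2\mathrm i)/5$. Put $\mu=2+\sqrt5$ and $\alpha=\arg\zeta\approx26.57^\circ$.

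For a point $s+\mathrm iy$ with $s>20$ and $0\le y\le5s$, the piece $H$ is nearer than $-H$. It is nearer than $\ell$ exactly when $y<\mu(s-\sqrt5)$. Start at such a point, with $s$ large and $0\le y\le s$. The orbit moves vertically until it first uses $\ell$, at a point $s(1+\mathrm i\mu)+O(1)$.

The argument of $1+\mathrm i\mu$ is $90^\circ-\alpha/2$. In the open sector between the arguments $90^\circ-\alpha/2$ and $180^\circ-\alpha/2$, the line $\ell$ is strictly nearer than $\mathbb R$. The Hausdorff distance between $\mathbb R$ and $H\cup(-H)$ is $1$, and $3\alpha<90^\circ$. Hence, for large $s$, the orbit uses $\ell$ four times in succession and arrives at
\[
\zeta^4s(1+\mathrm i\mu)+O(1)=-\tfrac{16}{625}\big((7+24\mu)+\mathrm i(7\mu-24)\big)s+O(1).
\]
The coefficient of $s$ is approximately $-(2.78+0.14\,\mathrm i)$. So after at most $5s$ steps the orbit is at a point $-(s'+\mathrm iy')$ with $s'\ge2s$ and $0\le y'\le s'$.

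Since $A=-A$ and $B=-B$, the process repeats. We obtain times $t_n\to\infty$ with $(-1)^n\operatorname{Re}x_{t_n}\ge t_n/5$. Thus the orbit is unbounded, and $x_t/t$ has no limit.
\end{example}

\end{document}
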